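# NODE-CAPACITATED ROUTING IN PLANAR GRAPHS WITH TERMINALS ON ONE FACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Shepherd, Tandon and Végh characterized the feasibility of node-capacitated multicommodity flows in a ring by (0-1-2)-valued node-weights. For integer data they obtained a half-integral flow, and an integer flow exceeding each capacity by at most one. We extend their results beyond rings. Our main theorem concerns an arbitrary planar graph with all terminals on one face, integer demands and integer node-capacities. If there is a feasible fractional flow, then there is an integer flow exceeding each node-capacity by at most three. For outerplanar graphs the excess is at most one, which is best possible. These flows can be found in polynomial time.

The exact ring theorem extends to rings filled with an edge-capacitated planar network, provided that the terminals lie on the ring and only ring nodes of degree two carry capacities. Half-integrality is retained when the data are integer and the total capacity at each interior node is even. In contrast, outerplanar graphs admit no bound on the node-weights or on the denominators.

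## 1 Introduction

Let $G=(V,E)$ be a connected undirected **supply** graph and $H=(V,F)$ a **demand** graph with demands $h:F\to\mathbf R_+$. The end-nodes of demand edges are the **terminals**. Graphs are simple unless stated otherwise. For a path $P$ we write $V(P)$, $E(P)$ and $I(P)$ for its sets of nodes, edges and internal nodes.

A **fractional routing** $x$ assigns non-negative values to paths of $G$ so that, for each $f\in F$, the paths joining the ends of $f$ have total value $h(f)$. It is a **routing** if $x$ is integer-valued and **half-integral** if $2x$ is. The **occupancies** of an edge $e$ and a node $v$ are

$$o_x(e):=\sum_{P:\,e\in E(P)}x(P),\qquad o_x(v):=\sum_{P:\,v\in I(P)}x(P).$$

Given node-capacities $c:V\to\mathbf R_+$, we call $x$ **feasible** if $o_x(v)\le c(v)$ for all $v$. Feasibility for edge-capacities is defined in the same way.

For edge-capacities, the theorem of Okamura and Seymour [9] covers all planar graphs with the terminals on one face. Much less is known for node-capacities. Frank, Shepherd, Tandon and Végh [5] treated rings, and Frank, Király and Kotnyek [4] later gave a strongly polynomial algorithm for the integer problem in rings. Lee, Mendel and Moharrami [7] reached the full Okamura–Seymour setting, but their theorem gives a fractional routing and loses a constant factor. The recent additive bounds for unsplittable flows in outerplanar graphs [1], [2] concern edges. Summing an error bound for edges around a node gives an error proportional to its degree.

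We prove that, in the full Okamura–Seymour setting with integer data, passing from a feasible fractional routing to a routing costs at most three units of capacity at each node. In outerplanar graphs it costs at most one unit, just as in rings. We know of no earlier additive constant for either class. We also extend the exact theorem of [5] to rings with an edge-capacitated planar interior, where only ring nodes of degree two have capacities, and we show that it has no analogue for outerplanar graphs.

Some more notation will be needed. For $g:E\to\mathbf R$ and $X\subseteq V$, let $d_g(X)$ be the sum of $g$ over the **cut** of $X$, that is, over the edges with exactly one end in $X$. Define $d_h(X)$ likewise, and write $d_g(v)$ for $d_g(\{v\})$. A non-empty cut is a **bond** if both its sides induce connected subgraphs. The pair $(g,h)$ is **Eulerian** if both functions are integer-valued and $d_g(v)+d_h(v)$ is even for every node $v$. In that case $d_g(X)+d_h(X)$ is even for every $X$. We put $g^+:=\max(g,0)$ and $p(S):=\sum_{s\in S}p(s)$. For a fractional routing $x$, counting the edges of each path at $v$ gives

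$$\sum_{e\text{ incident with }v}o_x(e)=2o_x(v)+d_h(v).\tag{1}$$

In a 2-connected plane graph every face is bounded by a circuit. The boundary of the outer face is the **outer circuit**. A bond is a circuit of the dual graph, so it contains either no edge or exactly two edges of the outer circuit.

## 2 Cut criteria for planar routing

The **edge-cut criterion** for $g:E\to\mathbf R_+$ asks that

$$d_g(X)\ge d_h(X)\quad\text{for all }X\subseteq V.\tag{2}$$

It is necessary for the existence of a feasible fractional routing. We use the following standard fact and the capacitated form of the theorem of [9]. Both allow parallel edges.

**Proposition 2.1** *If (2) holds whenever the cut of $X$ is a bond, then it holds for all $X$.*

**THEOREM 2.2 (Okamura and Seymour)** *Let $G$ be a plane graph with all terminals on the outer face, and let $g:E\to\mathbf R_+$ satisfy (2). Then there is a fractional routing $x$ with $o_x(e)\le g(e)$ for every edge $e$. If $(g,h)$ is Eulerian, then $x$ can be chosen integer-valued.*

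The corresponding **node-cut criterion** asks that, for every $S\subseteq V$, the total demand between different components of $G-S$ be at most $c(S)$. It is not sufficient even in a ring [5]. The following approximate version is Theorem 1.2 of [7], translated to our convention that a path does not occupy its end-nodes.

**THEOREM 2.3 (Lee, Mendel and Moharrami)** *There is an absolute constant $\kappa$ with the following property. If $G$ is plane, all terminals lie on one face and the node-cut criterion holds, then some fractional routing $x$ satisfies $o_x(v)\le\kappa\,(c(v)+d_h(v)/2)$ for every node $v$.*

To avoid a multiplicative loss, we start from the exact condition for fractional feasibility.

## 3 The distance criterion and the main results

For $y:V\to\mathbf R_+$, let $s(f,y)$ be the minimum of $y(I(P))$ over the paths $P$ joining the ends of $f$. Every fractional routing $x$ satisfies

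$$\sum_{f\in F}h(f)s(f,y)\le\sum_P x(P)\,y(I(P))=\sum_{v\in V}y(v)o_x(v).\tag{3}$$

Together with Farkas' lemma, this gives the following (see [5, Theorem 3.2]).

**THEOREM 3.1** *A feasible fractional routing exists if and only if the* **node-distance criterion** *holds: for every $y:V\to\mathbf R_+$,*

$$\sum_{f\in F}h(f)s(f,y)\le\sum_{v\in V}y(v)c(v).\tag{4}$$

A (0-1-2)-valued $y$ is called a **double-cut**. The result to be extended combines Theorems 3.3 and 5.1 of [5].

**THEOREM 3.2 (Frank, Shepherd, Tandon and Végh)** *In a ring, a feasible fractional routing exists if and only if (4) holds for every double-cut. If it exists and $c,h$ are integer-valued, then there is a feasible half-integral one, and there is a routing feasible for $c+1$.*

Our main result carries the last assertion over to the whole class of Theorem 2.2.

**THEOREM 3.3** *Let $G$ be a plane graph with all terminals on the outer face, and let $h$ be integer-valued. For every fractional routing $x$ there is a routing $x'$ with*

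$$o_{x'}(v)<o_x(v)+4\quad\text{for every }v\in V.$$

*If $G$ is outerplanar, with arbitrary terminals, then 4 can be replaced by 2.*

*In particular, if $c$ is integer-valued and the node-distance criterion holds, then there is a routing feasible for $c+3$. In the outerplanar case there is one feasible for $c+1$.*

The outerplanar bound cannot be lowered. Take the ring $v_1,\dots,v_8$ with $c\equiv1$ and unit demands $v_1v_5$ and $v_3v_7$. Splitting both demands evenly is feasible, but any two paths for these demands share an internal node.

The exact assertions of Theorem 3.2 extend to a narrower class. A **filled ring** is a 2-connected plane graph whose outer circuit $C$ contains all terminals, together with two kinds of capacities:

- a capacity $u(e)\ge0$ on each edge of $E_0:=E-E(C)$;
- a capacity $c(v)\ge0$ on each node of a set $W\subseteq V(C)$ of nodes of degree two.

The other nodes and the edges of $C$ are unconstrained. We extend functions on $W$ and $E_0$ by zero. For $y:W\to\mathbf R_+$ and $z:E_0\to\mathbf R_+$, let $s(f,y,z)$ be the minimum of $y(I(P))+z(E(P))$ over the paths joining the ends of $f$.

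**THEOREM 3.4** *A filled ring has a feasible fractional routing if and only if*

$$\sum_{f\in F}h(f)s(f,y,z)\le\sum_{v\in W}y(v)c(v)+\sum_{e\in E_0}z(e)u(e)\tag{5}$$

*for every $y:W\to\{0,1,2\}$ and every half-integral $z:E_0\to\mathbf R_+$. If moreover $c,u,h$ are integer-valued and $d_u(v)$ is even for every node $v$ outside $C$, then the fractional routing can be chosen half-integral.*

The case $E_0=\emptyset$, $W=V$ is the main theorem of [5]. Before turning to the proofs, we show that no statement of this exact kind holds in the generality of Theorem 3.3.

**Proposition 3.5** *For every $k\ge1$ there are two outerplanar instances with $O(k^2)$ nodes and integer $c,h$ having the following properties.*

*(i) The first is feasible, and every feasible fractional routing gives some path the value $2^{-k}$.*

*(ii) The second is infeasible, and every integer-valued $y\ge0$ violating (4) has a component of size at least $2^k$.*

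**Proof.** We adapt the six-node example of [5]. Take a hexagon $v_1,\dots,v_6$ with unit demands $v_2v_6$ and $v_1v_4$. Let $a$ and $b$ be the amounts of these two demands, respectively, sent through $v_3$. The occupancies of $v_1,v_3,v_5$ are $1-a$, $a+b$ and $a+1-b$. Those of the other nodes are at most one. Thus capacity one at $v_5$ means that $b\ge a$.

A *chain of length $j$* consists of $j$ such hexagons, with $v_3$ of each identified with $v_1$ of the next. Its *head* is $v_1$ of the first hexagon. All its other nodes get capacity one. The paths of a demand cannot leave its hexagon, so the capacities imply

$$2a_i+(1-a_{i+1})\le1\quad(i<j),\qquad 2a_j\le1.$$

Hence $a_1\le2^{-j}$, and the head has occupancy at least $1-2^{-j}$. The choice $a_i=b_i=2^{i-1-j}$ attains this bound and respects the capacities.

For (i), take chains of lengths $1,2,\dots,k$ and one more of length $k$, and identify their heads into a node of capacity $k$. The lower bounds add up to exactly $k$. The instance is therefore feasible, and $a_1=2^{-k}$ is forced in a chain of length $k$.

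For (ii), omit the additional chain and give the common head $v_0$ capacity $k-1$. Subject to the other capacities, the least possible occupancy of $v_0$ is $c(v_0)+2^{-k}$, so the instance is infeasible. Apply (3) to a fractional routing attaining this minimum. It shows that the left side of (4) exceeds the right side by at most $2^{-k}y(v_0)$. A violation by an integer-valued $y$ is at least one, so $y(v_0)\ge2^k$. •

## 4 The proofs

As in [5], we use (1) to pass between nodes and edges, and obtain the paths from Theorem 2.2. The difficulty is to make the edge occupancies Eulerian without accumulating errors at nodes of large degree.

We round them along a spanning tree, in such a way that the error at a node depends only on its degree in the tree (Lemmas 4.2 and 4.3). A spanning tree of small degree need not exist. However, there is always a tree of small degree whose deletion leaves only terminal-free pieces with at most three neighbours each (Lemma 4.4). These pieces are handled by single-commodity flows (Lemma 4.5). One prescribed node incurs no error at all, which prevents errors from accumulating at cut-nodes.

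The first lemma allows negative capacities on the outer circuit. Parallel edges are permitted in Lemmas 4.1–4.3.

**Lemma 4.1** *Let $G$ be a 2-connected plane graph whose outer circuit $C$ contains all terminals. Let $g:E\to\mathbf R$ be non-negative outside $E(C)$ and satisfy $d_g(X)\ge d_h(X)$ for every bond. Then there is a fractional routing $x$ with*

$$o_x(e)\le g^+(e)\quad(e\in E),\qquad 2o_x(v)\le d_g(v)-d_h(v)\quad(v\in V).$$

*It can be chosen half-integral if $g$ and $h$ are integer-valued, and integer-valued if $(g,h)$ is Eulerian.*

**Proof.** For each edge $e$ with $g(e)<0$, add a demand $-g(e)$ between its ends. Call the resulting demand function $h'$. Its terminals lie on $C$, and

$$d_{g^+}(X)-d_{h'}(X)=d_g(X)-d_h(X)\quad\text{for every }X\subseteq V.$$

By Proposition 2.1 and Theorem 2.2, $h'$ has a fractional routing within $g^+$. If $(g,h)$ is Eulerian, then so is $(g^+,h')$, and we get a routing. The half-integral case follows by doubling. By (1), twice the occupancy of $v$ is at most $d_{g^+}(v)-d_{h'}(v)=d_g(v)-d_h(v)$. Finally, discard the flow of the added demands. •

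For a spanning tree $T$ of a 2-connected plane graph with outer circuit $C$, let $k(v)$ be the degree of $v$ in $T$, and put

$$m(v):=\begin{cases}k(v)-1&\text{if }v\in V(C),\\ k(v)&\text{otherwise.}\end{cases}$$

The next proof moves capacity from an edge to the rest of a face. Such transfers are familiar in planar routing (see, for example, [2]). What matters here is how few of them affect any one node.

**Lemma 4.2** *Let $T$ be a spanning tree of a 2-connected plane graph $G$, let $h$ be any integer-valued demand function, and let $g:E\to\mathbf R$. There is a function $g':E\to\mathbf Z$ such that*

*(a) $(g',h)$ is Eulerian;*

*(b) $d_{g'}(X)>d_g(X)$ whenever $\emptyset\ne X\ne V$;*

*(c) $g'(e)\ge\lfloor g(e)\rfloor$ for every edge, and $g'(e)\le\lceil g(e)\rceil$ for every edge outside $T$;*

*(d) $d_{g'}(v)\le d_g(v)+2k(v)+2m(v)$ for every node, with strict inequality if $m(v)>0$.*

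**Proof.** The edges outside $T$ form a spanning tree of the dual graph. Root it at the outer face. For each inner face $\Phi$, let $e_\Phi$ be the edge of this dual tree between $\Phi$ and its parent. The map $\Phi\mapsto e_\Phi$ is a bijection from the inner faces to $E-E(T)$.

*First phase.* Start from $g$ and process the inner faces, parents before children. At $\Phi$, let $\varepsilon_\Phi\in[0,1)$ be the fractional part of the current value of $e_\Phi$. Subtract $\varepsilon_\Phi$ from $e_\Phi$ and add it to every other edge on the boundary of $\Phi$.

The edge $e_\Phi$ changes only when $\Phi$ or its parent is processed. It therefore ends with the value $\lfloor g(e_\Phi)+\varepsilon\rfloor$ for some $\varepsilon\in[0,1)$. This is an integer between $\lfloor g(e_\Phi)\rfloor$ and $\lceil g(e_\Phi)\rceil$. The values on $T$ do not decrease. No cut decreases either, since a cut containing $e_\Phi$ contains another edge of the circuit bounding $\Phi$.

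Fix a node $v$, of degree $D$ in $G$. Processing $\Phi$ raises the sum at $v$ by $2\varepsilon_\Phi$ if $v$ lies on $\Phi$ but is not an end of $e_\Phi$. Otherwise it leaves this sum unchanged. There are $D$ faces at $v$, and the outer face is one of them exactly when $v\in V(C)$. The $D-k(v)$ non-tree edges at $v$ are the edges $e_\Phi$ of $D-k(v)$ distinct inner faces at $v$. Exactly $m(v)$ inner faces at $v$ remain. Hence the first phase raises the sum at $v$ by at most $2m(v)$, and by strictly less if $m(v)>0$.

*Second phase.* All values outside $T$ are now integers. Prescribe a parity for each edge of $T$ so that (a) will hold. This can be done by working from the leaves towards a root. The condition at the root follows from the others, since both $\sum_v d_h(v)$ and $\sum_v d_{g'}(v)$ are even.

Raise each edge of $T$ to the least *strictly larger* integer of its prescribed parity, and call the result $g'$. Each increase lies in $(0,2]$, which gives (c) and (d). The cut of every non-empty proper subset of $V$ meets $T$, which gives (b). •

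The strict inequality in (b) lets us start with one unit less on each edge of $C$.

**Lemma 4.3** *Let $G$ be a 2-connected plane graph whose outer circuit $C$ contains all terminals. Let $T$ be a spanning tree, and let $x$ be a fractional routing of an integer-valued $h$. Then there is a routing $x'$ such that $o_{x'}(e)\le\lceil o_x(e)\rceil$ for every edge outside $T$, and*

$$o_{x'}(v)\le o_x(v)+2m(v)\quad(v\in V),\tag{6}$$

*with strict inequality if $m(v)>0$.*

**Proof.** Put $g(e):=o_x(e)-1$ on $C$ and $g(e):=o_x(e)$ elsewhere. Let $g'$ be given by Lemma 4.2. By (c), it is non-negative outside $E(C)$.

The occupancies of $x$ satisfy (2), and a bond has at most two edges on $C$. So for every bond,

$$d_{g'}(X)-d_h(X)>d_g(X)-d_h(X)\ge-2.$$

The left side is an even integer by (a), and is therefore non-negative.

Lemma 4.1, applied to $g'$, now gives a routing $x'$. The bound on its edges follows from (c). By (1) and the definitions of $g$ and $m$,

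$$d_g(v)-d_h(v)=2o_x(v)-2\bigl(k(v)-m(v)\bigr).$$

Together with (d), this yields

$$2o_{x'}(v)\le d_{g'}(v)-d_h(v)\le2o_x(v)+4m(v),$$

where the last inequality is strict if $m(v)>0$. •

To find a suitable tree we use the following theorem on Tutte paths.

**THEOREM (Thomassen [12])** *Let $G$ be a 2-connected plane graph with outer circuit $C$. Let $a$ be a node of $C$, let $b$ be any other node, and let $e$ be an edge of $C$. Then there is a path $P$ from $a$ to $b$ through $e$ such that each component of $G-V(P)$ has at most three neighbours on $P$, and at most two if it contains a node of $C$.*

We attach the pieces missed by such a path at distinct nodes. This idea comes from the work of Gao and Richter [6] on 2-walks.

**Lemma 4.4** *Let $G$ be a 2-connected plane graph with outer circuit $C$, and let $ab$ be an edge of $C$. Then $G$ contains a tree $T$ such that*

*(i) $V(C)\subseteq V(T)$, and $a$ and $b$ are leaves of $T$;*

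*(ii) the nodes of $C$ have degree at most three in $T$, and the other nodes of $T$ have degree at most two;*

*(iii) each component of $G-V(T)$ has at most three neighbours in $V(T)$.*

**Proof.** We use induction on $|E|$. Let $Q$ be the path from $a$ to $b$ obtained by deleting the edge $ab$ from $C$, and let $e$ be its last edge. Take a path $P$ from $a$ to $b$ through $e$ as in Thomassen's theorem. Since $e$ is not incident with $a$, the path $P$ has at least two edges.

Let $a=q_0,q_1,\dots,q_t=b$ be the nodes of $P$ on $Q$, in their order along $Q$. Let $Q_i$ be the segment of $Q$ from $q_{i-1}$ to $q_i$. Call $i$ *open* if $Q_i$ has an internal node. The index $t$ is not open, because $Q_t$ is the edge $e$.

For open $i$, the set $I(Q_i)$ lies in one component $K_i$ of $G-V(P)$. The neighbours of $K_i$ are exactly $q_{i-1}$ and $q_i$. Consequently different open indices give different components, and $K_i$ meets $C$ exactly in $I(Q_i)$.

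Form $G_i$ from $K_i$, the edges joining it to $q_{i-1}$ and $q_i$, and a new edge $q_{i-1}q_i$. Draw the new edge along the part of $C$ complementary to $Q_i$. Then $G_i$ is a simple plane graph whose outer circuit consists of $Q_i$ and the new edge.

The graph $G_i$ is 2-connected. Deleting $q_{i-1}$ or $q_i$ clearly leaves it connected. If a node of $K_i$ is deleted, every other node of $K_i$ can still reach one of these two adjacent nodes, because $G$ is 2-connected. Moreover, $G_i$ has fewer edges than $G$, since it has one new edge and omits those of $P$.

By induction, $G_i$ contains a tree $T_i$ satisfying (i)–(iii) with leaves $q_{i-1}$ and $q_i$. This tree has at least three nodes, so it cannot contain the edge joining these two leaves. Thus $T_i-q_{i-1}$ is a subtree of $G$. It meets $P$ only in $q_i$, where it has degree one.

Let $T$ be the union of $P$ and the trees $T_i-q_{i-1}$ for all open $i$. (If no index is open, then $T=P$.) This is a tree containing $V(C)$. Among the nodes of $P$, only $q_1,\dots,q_{t-1}$ can receive an additional edge, and each receives at most one. With the induction hypothesis, this proves (i) and (ii). Each component of $G-V(T)$ is a component of $G-V(P)$ or of some $G_i-V(T_i)$, with the same neighbours. This proves (iii). •

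**Lemma 4.5** *Let $G$ be a 2-connected plane graph whose outer circuit $C$ contains all terminals. Let $r\in V(C)$, and let $x$ be a fractional routing of an integer-valued $h$. There is a routing $x'$ with $o_{x'}(r)\le o_x(r)$ and $o_{x'}(v)<o_x(v)+4$ for every node $v$. If $V(C)=V$, then 4 can be replaced by 2.*

**Proof.** If $V(C)=V$, delete an edge at $r$ from $C$. The resulting spanning tree has $m(r)=0$ and $m\le1$, so Lemma 4.3 applies.

In general, take $T$ from Lemma 4.4 with $a=r$, and let $U:=V(T)$. Each component $K$ of $G-U$ lies inside $C$, contains no terminal, and has two or three neighbours. Delete $K$ and join each pair of its neighbours by a *new edge belonging to $K$*, keeping parallel edges distinct. Doing this for every $K$ gives a graph $\bar G$ on $U$.

The graph $\bar G$ is plane with outer circuit $C$. To see this, contract each $K$ to the centre of a star with two or three edges, and draw its new edges close to the star. Every path of $G$ with both ends in $U$ projects to a path of $\bar G$ through the same nodes of $U$: replace each passage through a component by the corresponding new edge. In particular, $\bar G$ is 2-connected. Also, $x$ projects to a fractional routing $\bar x$ with the same occupancies on $U$.

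Now $T$ is a spanning tree of $\bar G$ with $m(r)=0$ and $m\le2$. Lemma 4.3 gives a routing $\bar x'$ in $\bar G$ that satisfies the required bounds on $U$. It uses each new edge $e$ at most $\lceil o_{\bar x}(e)\rceil$ times, since new edges are not in $T$.

It remains to return to $G$. Let $e=pq$ be a new edge belonging to $K$. The passages of $x$ that were replaced by $e$ form a flow of value $o_{\bar x}(e)$ from $p$ to $q$ through $K$. Let $\ell_e(w)$ be the amount of this flow through $w\in V(K)$. Give each such node $w$ the integer capacity $\lceil\ell_e(w)\rceil$. By the integrality theorem for node-capacitated maximum flows, there are $\lceil o_{\bar x}(e)\rceil$ paths from $p$ to $q$ through $K$, repetitions allowed, that together respect these capacities.

Substitute these paths for the uses of $e$ by $\bar x'$, using each at most once. After doing so for all new edges, shorten the resulting walks to paths. The occupancies on $U$ do not increase. At most three new edges belong to $K$, so for $w\in V(K)$ we have

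$$o_{x'}(w)\le\sum_e\lceil\ell_e(w)\rceil<\sum_e\ell_e(w)+3=o_x(w)+3.\quad\bullet$$

**Proof of Theorem 3.3.** For a block $B$ of $G$ and a node $s$, let $p_B(s)$ be the node at which every path from $s$ to $B$ first meets $B$. If $s$ lies on the outer face of $G$, then $p_B(s)$ lies on the outer face of $B$. This is clear if $s\in V(B)$. Otherwise $s$ is inside the outer face of $B$, and a path from $s$ stays inside that face until it meets $B$.

A path from $s$ to $t$ has an edge in $B$ exactly when $p_B(s)\ne p_B(t)$, and its part in $B$ then joins these two nodes. Conversely, any choice of such paths in the blocks combines into a path from $s$ to $t$. Hence $h$ induces an integer-valued demand function in each block, with terminals on the outer face of that block, and $x$ induces a fractional routing $x_B$ of it. We have

$$o_x(v)=\tau(v)+\sum_{B\ni v}o_{x_B}(v),\tag{7}$$

where $\tau(v)$ is the total demand between different components of $G-v$. This term does not depend on $x$.

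Fix a node $r$ on the outer face of $G$. If $B$ is a single edge, then $x_B$ is already integer-valued. In every other block, apply Lemma 4.5 with the prescribed node $p_B(r)$. Combine the resulting paths into a routing $x'$ of $h$.

A node $v$ differs from $p_B(r)$ for at most one block $B$ containing it. So at most one term of (7) increases, and it increases by less than four. If $G$ is outerplanar, draw it with all nodes on the outer face. Each 2-connected block then has a spanning outer circuit, and the increase is less than two.

The last two assertions follow from Theorem 3.1, because $o_{x'}(v)$ and $c(v)$ are integers. • •

**Proof of Theorem 3.4.** Necessity follows by the count used in (3). For sufficiency we adapt the auxiliary digraph of [5].

Consider the following system in real variables $\gamma(e)$, $e\in E(C)$. For each $v\in W$, with incident edges $e$ and $e'$, require

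$$\gamma(e)+\gamma(e')\le2c(v)+d_h(v).\tag{8}$$

For each bond that meets $C$ in edges $e$ and $e'$, with $X$ one of its sides, require

$$-\gamma(e)-\gamma(e')\le d_u(X)-d_h(X).\tag{9}$$

A bond that misses $C$ separates no terminals. So if $\gamma$ is a solution, then Lemma 4.1 applies to the function $g$ equal to $\gamma$ on $C$ and to $u$ on $E_0$. By (8), the resulting fractional routing is feasible.

Build a digraph with two nodes $e^+$ and $e^-$ for each $e\in E(C)$. Each inequality (8) gives two *node-arcs*, $e^-\to e'^+$ and $e'^-\to e^+$. Each inequality (9) gives two *bond-arcs*, $e^+\to e'^-$ and $e'^+\to e^-$. The cost of an arc is the right side of its inequality.

A potential $\pi$ is feasible if its increase along each arc is at most the cost of that arc. A feasible potential gives the solution $\gamma(e)=(\pi(e^+)-\pi(e^-))/2$. Conversely, a solution gives the feasible potential $\pi(e^\pm)=\pm\gamma(e)$. Hence, if the system has no solution, there is a directed circuit $Z$ of negative cost.

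Let $y(v)\in\{0,1,2\}$ be the number of node-arcs of $v$ in $Z$. Let $X_1,\dots,X_N$ be sides of the bonds of the bond-arcs of $Z$, listed with repetitions. For $e\in E_0$, let $2z(e)$ be the number of these bonds containing $e$. The negativity of $Z$ says that

$$\sum_{v\in W}y(v)\bigl(2c(v)+d_h(v)\bigr)+2\sum_{e\in E_0}z(e)u(e)<\sum_{i=1}^Nd_h(X_i).\tag{10}$$

Each visit of $Z$ to $e^+$ or $e^-$ uses one node-arc and one bond-arc. Therefore an edge $e=vw$ of $C$ lies in exactly $y(v)+y(w)$ of the listed bonds.

Let $P$ be a path joining the ends of a demand edge $f=pq$. Every bond separating $p$ from $q$ meets $P$, and the nodes of $W$ are incident only with edges of $C$. So the number of listed bonds separating $p$ from $q$ is at most

$$2y(I(P))+y(p)+y(q)+2z(E(P)).$$

Choose $P$ to attain $s(f,y,z)$, multiply by $h(f)$, and sum over $F$. We obtain

$$\sum_{i=1}^Nd_h(X_i)\le2\sum_{f\in F}h(f)s(f,y,z)+\sum_{v\in W}y(v)d_h(v).$$

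Together with (10), this shows that $y$ and $z$ violate (5). The first assertion follows.

Now suppose that the system is solvable and that the integrality and parity assumptions hold. The nodes with $d_u(v)+d_h(v)$ odd all lie on $C$, and their number is even. Choose $J\subseteq E(C)$ having odd degree at exactly these nodes, and let $\chi$ be its characteristic function. Then $(u+\chi,h)$ is Eulerian. Substituting $\gamma=\chi+\tilde\gamma$ in (8) and (9) thus gives a solvable system of the same form in $\tilde\gamma$, with even right sides.

The digraph of this new system has even costs and no negative circuit, so it has an even-valued feasible potential. Hence $\tilde\gamma$, and with it $g$, can be chosen integer-valued. Lemma 4.1 then gives a feasible half-integral solution. • •

## 5 Further routing results and algorithmic aspects

By Proposition 3.5, no fixed denominator suffices for exact feasibility. Applying Theorem 3.3 to $Nh$ and $Nc$ shows that a given denominator $N$ comes close.

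**Corollary 5.1** *Let $G$ be plane with all terminals on one face. Let $c$ and $h$ be integer-valued and satisfy the node-distance criterion. For every positive integer $N$ there is a fractional routing $x$, with $Nx$ integer-valued, that is feasible for $c+3/N$. If $G$ is outerplanar, then $c+1/N$ suffices.*

Rounding the flow of Theorem 2.3 gives an integer version of that theorem with the same factor.

**Corollary 5.2** *Under the hypotheses of Theorem 2.3, if $h$ is integer-valued, then some routing $x$ satisfies $o_x(v)<\kappa\,(c(v)+d_h(v)/2)+4$ for every node $v$.*

Lemma 4.2 makes no assumption on the position of the terminals, so it can also be combined with other planar routing theorems.

**THEOREM 5.3** *Let $G$ be a 3-connected plane graph, and let $c$ and $h$ be integer-valued. Suppose that $G+H$ is planar, or that there are two faces such that each demand edge has both ends on the first or both ends on the second. If the node-distance criterion holds, then there is a routing feasible for $c+5$.*

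**Proof.** In these two cases, every Eulerian pair with non-negative edge-capacities satisfying (2) admits a feasible routing. These are theorems of Seymour [11] and Okamura [8], respectively. By a theorem of Barnette [3], $G$ has a spanning tree of maximum degree at most three.

Apply Lemma 4.2 to this tree and to the edge occupancies of a feasible fractional routing $x$. The resulting $g'$ is non-negative, satisfies (2), and forms an Eulerian pair with $h$. By (1) and (d), a routing $x'$ within $g'$ satisfies $2o_{x'}(v)<2o_x(v)+12$. Hence $o_{x'}(v)\le c(v)+5$. •

The routings feasible for $c+3$ and $c+1$ in Theorem 3.3 can be found in polynomial time. Solve the fractional problem as a linear program in edge variables, and decompose the solution into polynomially many paths. Keep the integer part of each path value. The remaining demands are integers whose sum is at most the number of paths, and only this remainder has to be rounded.

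A path as in Thomassen's theorem can be computed in quadratic time [10]. Lemma 4.4 needs at most $|V|$ such paths, since each contributes a new node to the tree. The capacities passed to Theorem 2.2 are polynomially bounded, so its constructive proof [9] runs in polynomial time. The other steps are tree traversals and maximum flow computations.

## 6 Conclusion

The two parts of the ring theorem behave differently in larger graphs. Double-cuts and half-integrality extend to filled rings under the assumptions of Theorem 3.4, but they fail already for rings joined at cut-nodes. Integer routing with a constant additive excess remains possible in every planar graph with the terminals on one face.

For outerplanar graphs the optimal excess is one. For the whole one-face class we have shown only that it lies between one and three, and its exact value remains open. We also do not know whether the 3-connectivity assumption in Theorem 5.3 can be dropped.
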